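# EXACT AND STABLE MIXTURE REPRESENTATIONS UNDER FINITELY MANY MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the mixture representation of a set of probability measures defined by $K<\infty$ moment equations. On an arbitrary measurable space, we determine the range of the barycenter map and give a closed form mixing measure for every member of the model. On a separable metric space, we show that this mixing measure satisfies a Lipschitz bound at every distribution under which the constraint functions are linearly independent. The bound is in terms of a transportation distance, requires only first moments and, after a natural scaling, has a constant depending only on $K$. For a mean in $\mathbb R^K$, the closed form is Wasserstein continuous at every point where any choice of mixing measures can be. Applications to maximum likelihood and Bayesian inference are given.

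*Key words and phrases.* Choquet's theorem, moment constraints, barycentric coordinates, Wasserstein distance, nonparametric estimation.

## 1. Introduction

A distribution subject to a convex constraint can often be estimated by writing it as a mixture of extreme points and estimating the mixing measure. Hoff (2003) develops this approach for moments, quantiles and stochastic orderings, building on von Weizsäcker and Winkler (1979, 1980). If $C$ is the model and $\{P_s:s\in\mathcal S\}$ are its extreme points, the barycenter map is

$$T(Q)=\int P_s\,dQ(s),$$

defined on the set $\mathcal Q$ of probability measures on $\mathcal S$. Hoff's representation result (his Proposition 4, with the extreme points for a mean given by his Theorem 1) is

$$C\subset T(\mathcal Q)\subset\overline C. \tag{1.1}$$

This leaves open which measures lie in $T(\mathcal Q)$, how to find a $Q$ representing a given $P$, and whether nearby $P$ can be given nearby $Q$.

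Several authors have studied parts of this problem. Winkler (1988), Pinelis (2016) and Henrion, Kružík and Weis (2026) identify the extreme points of moment sets in increasing generality. For a univariate mean there is a classical closed form for $Q$, used by Hoff, and a different one is studied by Pinelis (2009). Domansky (2011) extends the classical formula to the plane. On a finite sample space $C$ is a polytope, and mixing weights are supplied by the barycentric coordinates of Wachspress (1975) and Warren (1996). Related weights built from determinants are used by Niazadeh, Paes Leme and Schneider (2020). Continuous choices of mixing measures are studied by Kalman (1961) for polytopes and by Fuglede (1986) for finite-dimensional compact convex sets. These results concern a fixed finite-dimensional set, and so do not compare, for example, an estimate on $n$ data points with a continuous population.

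In this article we answer all three questions for a model defined by any finite number $K$ of moment equations.

- On any measurable space, a mixing measure for $P$ is obtained by weighting $K+1$ independent draws from $P$ by the volume of a simplex (Theorem 1).
- On any measurable space, the inclusions (1.1) can be replaced by an exact description of $T(\mathcal Q)$ (Theorem 2).
- On a separable metric space, the mixing measure satisfies a Lipschitz bound at every $P$ under which the constraint functions are linearly independent (Theorem 3). This is our main result. It needs no density, no bound on the support and no bound on the number of atoms.
- For a mean in $\mathbb R^K$ with $K\ge2$, the bound has the best possible worst-case order near degenerate $P$ (Proposition 2). For every $K$, no choice of mixing measures is Wasserstein continuous at a point where ours is not (Theorem 4).

Section 2 states these results. Sections 3 and 4 apply them to maximum likelihood and Bayesian inference, and Section 5 discusses their limits. The proofs are collected in the Appendix.

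## 2. Mixture representations under moment constraints

Throughout, we assume:

- $(\mathcal X,\mathcal B)$ is a measurable space and $f:\mathcal X\to\mathbb R^K$ is measurable, with $1\le K<\infty$;
- $C$ is the set of probability measures $P$ with $\int|f|\,dP<\infty$ and $\int f\,dP=0$.

The *mean model* is the case $\mathcal X=\mathbb R^K$, $f(x)=x$. A general mean $\theta$ is reduced to it by translation. We call $P\in C$ *nondegenerate* if

$$\kappa(P)=\min_{|u|=1}\int|u\cdot f|\,dP>0 .$$

The volume of the unit ball in $\mathbb R^K$ is denoted by $b_K$.

### 2.1. The extreme points

For $0\le r\le K$, let $\mathcal S_r$ be the set of $s\in\mathcal X^{r+1}$ for which $f(s_0),\dots,f(s_r)$ are affinely independent and have the origin in their convex hull. Let $\mathcal S$ be the disjoint union of these measurable sets. For $s\in\mathcal S$ put

$$P_s=\sum_i\lambda_i(s)\delta_{s_i},$$

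where the $\lambda_i(s)$ are the barycentric coordinates of the origin.

Each $P_s$ is extreme in $C$. Indeed, a member of $C$ which is absolutely continuous with respect to $P_s$ has the form $\sum a_i\delta_{s_i}$, and affine independence forces $a_i=\lambda_i(s)$. For Borel measures on a separable metric space there are no other extreme points [Henrion, Kružík and Weis (2026), Theorem 4.5 and Remark 4.9]. We define $\mathcal Q$ and $T$ from this index set, and call $\sigma:C\to\mathcal Q$ a *right inverse* if $T(\sigma(P))=P$ for all $P\in C$.

### 2.2. Inversion of the barycenter map

A univariate mean-zero variable has positive and negative parts of equal expectation. The multivariate form of this fact is as follows, where $\operatorname{pos}$ denotes the positive hull.

**LEMMA 1.** *Let $P\in C$, and let $Y_1,\dots,Y_K$ be independent copies of $Y=f(X)$, $X\sim P$. Then*

$$\Gamma(u)=E\big[\,|\det(Y_1,\dots,Y_K)|\,1\{u\in\operatorname{pos}(Y_1,\dots,Y_K)\}\big]$$

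*equals a constant $\gamma(P)$ for Lebesgue almost every $u$. Moreover, with $0/0=0$,*

$$\gamma(P)\ge b_K^{-1}\det E\big[YY^{\mathsf T}/|Y|\big], \tag{2.1}$$

*and $\gamma(P)>0$ if and only if $P$ is nondegenerate.*

For $K=2$ this is the invariant found by Domansky (2011). The cancellation behind it is that of the balancing condition for weighted fans [Fulton and Sturmfels (1997)].

For $s\in\mathcal X^{K+1}$, let $\operatorname{vol}(s)$ be the volume of the convex hull of $f(s_0),\dots,f(s_K)$. Let $\omega(s)$ be the fraction of a sufficiently small ball about the origin which this hull covers. Thus $\omega$ is one if the origin is interior to the hull, and is zero off $\mathcal S_K$.

**THEOREM 1.** *If $P\in C$ is nondegenerate, then*

$$Q_P(ds)=\frac{K!\,\omega(s)\operatorname{vol}(s)}{(K+1)\,\gamma(P)}\,P(ds_0)\cdots P(ds_K) \tag{2.2}$$

*is a probability measure on $\mathcal S_K$, and $T(Q_P)=P$.*

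If $P$ is degenerate, let $L$ be the smallest subspace with $P(f\in L)=1$. We define $Q_P$ by applying (2.2) on $\{f\in L\}$ with $L$ in place of $\mathbb R^K$. If $L=\{0\}$, we take $Q_P=P$ on $\mathcal S_0$. This makes $P\mapsto Q_P$ a right inverse on all of $C$.

For the mean model, (2.2) is the formula in Section 2.5 of Hoff (2003) when $K=1$, and Domansky's formula when $K=2$. For finitely many points in general position it gives the Wachspress–Warren coordinates. The factor $\omega$ amounts to averaging over small perturbations of the constraint, and a similar limit is taken by Niazadeh, Paes Leme and Schneider (2020). The random quadrature of Ermakov and Zolotukhin (1960) uses a squared determinant instead, and its weights may be negative.

*Mean and variance constraints.* Take $\mathcal X=\mathbb R$ and $f(x)=(x,x^2-1)$, and let $P\in C$ have no atoms. On ordered triples $x_1<x_2<x_3$, the mixing measure has a density with respect to $P^3$ proportional to

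$$(x_2-x_1)(x_3-x_1)(x_3-x_2)\,1\{x_1x_3<-1<\min(x_1x_2,x_2x_3)\}.$$

*Interval and quantile constraints.* Let $C_J$ be obtained from $C$ by relaxing $\int f_j\,dP=0$ to $\int f_j\,dP\le0$ for $j\in J$. Any finite collection of closed interval constraints on moments has this form, as does any finite collection of quantile constraints. For each $j\in J$, adjoin to $\mathcal X$ a point $*_j$ at which $f$ equals the $j$th unit vector.

**COROLLARY 1.** *For $P\in C_J$, let $\tilde P$ be the probability measure proportional to $P-\sum_{j\in J}(\int f_j\,dP)\delta_{*_j}$. Then*

$$P=\int P_s(\cdot\mid\mathcal X)\,\frac{P_s(\mathcal X)}{\tilde P(\mathcal X)}\,dQ_{\tilde P}(s)$$

*represents $P$ as a mixture of extreme points of $C_J$.*

The volume is the only weight for which a formula like (2.2) can hold. Compare Warren's (2003) uniqueness result for polytopes.

**PROPOSITION 1.** *In the mean model, let $w\ge0$ be a symmetric function on the set $\mathcal S^\circ$ of $(K+1)$-tuples whose hull has the origin in its interior. Suppose a multiple of $w\,dP^{K+1}$ represents $P$ whenever $P\in C$ has finite support and no $K$ support points have the origin in their hull. Then $w$ is a constant multiple of $\operatorname{vol}$.*

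### 2.3. The range of the barycenter map

In the mean model, a small mass placed far away can correct any finite mean. Hence $\overline C$ contains every probability measure, and the second inclusion in (1.1) is no restriction. The range is in fact determined by one-dimensional projections.

**THEOREM 2.** *A probability measure $P$ lies in $T(\mathcal Q)$ if and only if*

$$\int(u\cdot f)^+\,dP=\int(u\cdot f)^-\,dP\qquad\text{for every }u\in\mathbb R^K, \tag{2.3}$$

*where the common value may be infinite. Every such $P$ is a countable mixture of members of $C$.*

In the mean model, for example, the range contains the multivariate Cauchy distributions and excludes every distribution with a finite nonzero mean. Both inclusions in (1.1) are therefore strict. On the real line, Côté, Hu and Wang (2026) also use integrable pieces of a distribution without a mean to obtain martingale representations. We claim novelty for Theorem 2 only when $K\ge2$.

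### 2.4. Continuity

Hoff's Proposition 5 gives conditions under which $T$ is continuous. We now consider the opposite direction. Let $(\mathcal X,d)$ be a separable metric space with its Borel sets. For a finite signed measure $\mu$, let

$$\|\mu\|=\sup\Big\{\int g\,d\mu:\ |g|\le1,\ g\text{ is 1-Lipschitz}\Big\}.$$

This norm metrizes weak convergence of probability measures [Dudley (2002), Theorem 11.3.3]. We compare mixing measures by

$$\Delta(Q,Q')=\sup_\varphi\Big|\int\varphi(P_s)\,dQ(s)-\int\varphi(P_s)\,dQ'(s)\Big|,$$

where $\varphi$ ranges over functions of a probability measure which are bounded by one and 1-Lipschitz for $\|\cdot\|$. Convergence in $\Delta$ is thus weak convergence of the law of the random extreme point $P_s$. For nondegenerate $P$, we measure changes in $f$ on the scale set by $P$:

$$\|w\|_P=\sup\Big\{u\cdot w:\int|u\cdot f|\,dP\le1\Big\}\le\frac{|w|}{\kappa(P)}.$$

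**THEOREM 3.** *Let $\mathcal X$ be a separable metric space, and let $P,P'\in C$ with $P$ nondegenerate. For every coupling $(X,X')$ of $P$ and $P'$,*

$$\Delta(Q_P,Q_{P'})\le c_K\,E\big[d(X,X')+\|f(X)-f(X')\|_P\big],$$

*where $c_K=6\sqrt K\,b_K(K+2)^K$.*

The density in (2.2) is discontinuous: it jumps whenever the origin crosses a face of the simplex. The proof shows that each jump is linear in the vertex opposite that face, so the constraint makes its expectation vanish.

*Mean constraints.* Writing $W_1$ for the Wasserstein distance, Theorem 3 gives

$$\Delta(Q_P,Q_{P'})\le c_K\{1+1/\kappa(P)\}\,W_1(P,P') \tag{2.4}$$

in the mean model. No other choice of mixing measures improves the order in $\kappa$.

**PROPOSITION 2.** *In the mean model with $K\ge2$, there are $c>0$ and nondegenerate $P_\varepsilon,P'_\varepsilon\in C$, supported in a fixed ball, such that $\kappa(P_\varepsilon)\to0$ as $\varepsilon\to0$ and, for all small $\varepsilon>0$,*

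$$\Delta(Q,Q')\ge c\,W_1(P_\varepsilon,P'_\varepsilon)/\kappa(P_\varepsilon)>0$$

*whenever $T(Q)=P_\varepsilon$ and $T(Q')=P'_\varepsilon$.*

The points at which continuity is possible can be identified exactly.

**THEOREM 4.** *In the mean model, give $C$ the metric $W_1$ and $\mathcal Q$ the pseudometric $\Delta$.*

(i) *The map $P\mapsto Q_P$ is continuous at every $P$ which is nondegenerate or extreme.*

(ii) *No right inverse is continuous at any other $P$.*

*In particular, a continuous right inverse exists if and only if $K=1$.*

## 3. Maximum likelihood inference

Let $X_1,\dots,X_n$ be i.i.d. from $P$ in the mean model, with empirical distribution $P_n$. Let $\hat P_n$ maximize the likelihood among members of $C$ supported on the sample. Every $Q$ representing $\hat P_n$ maximizes the corresponding mixture likelihood, and so, as Hoff notes, the MLE of $Q$ is generally not unique. Formula (2.2) selects one which converges.

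**COROLLARY 2.** *If $P$ is nondegenerate and has finite second moments, then*

$$\Delta(Q_{\hat P_n},Q_P)=O_p\big(W_1(P_n,P)+n^{-1/2}\big).$$

## 4. Bayesian inference

A Dirichlet process prior $\mathcal D(\alpha Q_0)$ on the mixing measure is centered at a prior guess $P_0$ when $T(Q_0)=P_0$. To be useful, $Q_0$ should also have large support. The choice $Q_0=Q_{P_0}$ meets both requirements in every dimension.

**PROPOSITION 3.** *In the mean model, let $P_0\in C$ be nondegenerate.*

(i) *Every extreme point of $C$ whose atoms lie in the support of $P_0$ belongs to the weak support of the law of $P_s$ under $Q_{P_0}$.*

(ii) *If $Q\sim\mathcal D(\alpha Q_{P_0})$ with $\alpha>0$, then $E\,T(Q)=P_0$ and $T(Q)\in C$ almost surely. If $P_0$ has support $\mathbb R^K$, then every weak neighborhood of every member of $C$ has positive prior probability.*

## 5. Discussion

Under finitely many moment equations, one can pass from a distribution to a mixing measure by a formula, and the passage is stable away from degeneracy. The data still identify only $P$. The measure $Q_P$ is estimable because it is a stable function of $P$.

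The results have some limits. We do not treat countably many constraints, or stochastic orderings on an infinite sample space. For inequality constraints we have given the closed form only. Finally, Proposition 2 concerns the dependence on $P$, and we do not claim that the growth of $c_K$ with $K$ is optimal.

## APPENDIX: PROOFS

For $y_1,\dots,y_K\in\mathbb R^K$, let $M$ be the matrix with these columns. Let $N_j$ be the cofactor vector, so that $N_j\cdot w$ is the determinant of $M$ with column $j$ replaced by $w$. Then $N_j$ does not depend on $y_j$, and

$$N_j\cdot y_j=\det M,\qquad |N_j|\le\prod_{l\ne j}|y_l|.$$

Given a further point $y_0$, put $D_i=|\det(y_l:0\le l\le K,\ l\ne i)|$. If $s\in\mathcal S_K$ and $y_i=f(s_i)$, Cramer's rule gives

$$K!\operatorname{vol}(s)\,P_s=\sum_{i=0}^KD_i\delta_{s_i}. \tag{A.1}$$

**PROOF OF LEMMA 1.** The function $\Gamma$ is bounded by $(E|Y|)^K$. Let $\psi$ be smooth with compact support. If $\det M\ne0$, the cone $\operatorname{pos}(y_1,\dots,y_K)$ has facets $F_j=\operatorname{pos}(y_l:l\ne j)$, with outward normals $-\operatorname{sign}(\det M)N_j/|N_j|$. By the divergence theorem,

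$$|\det M|\int_{\operatorname{pos}(y_1,\dots,y_K)}\nabla\psi\,du=-\sum_{j=1}^K(N_j\cdot y_j)\frac{N_j}{|N_j|}\int_{F_j}\psi .$$

The last integral is with respect to surface measure, and equals $\psi(0)$ if $K=1$. The identity also holds when $\det M=0$, if terms with $N_j=0$ are read as zero.

The facet integrals are uniformly bounded, so each term is integrable when $y_l=Y_l$. The $j$th term is linear in $y_j$, and therefore has expectation zero. Thus $\int\Gamma\,\nabla\psi\,du=0$ for every $\psi$, and $\Gamma$ is constant almost everywhere.

The intersection of the cone with the unit ball contains the simplex with vertices $0$ and $y_l/|y_l|$. Averaging $\Gamma$ over the ball gives

$$\gamma(P)\ge\frac1{K!\,b_K}E\,\frac{\det(Y_1,\dots,Y_K)^2}{|Y_1|\cdots|Y_K|}.$$

This is (2.1), by the identity $E\det(W_1,\dots,W_K)^2=K!\det E[W_1W_1^{\mathsf T}]$ applied to the i.i.d. vectors $W_l=Y_l/|Y_l|^{1/2}$. If $P$ is nondegenerate, the matrix in (2.1) is positive definite. Otherwise $\det(Y_1,\dots,Y_K)=0$ almost surely. □

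**PROOF OF THEOREM 1.** Let $V$ be uniform on the unit ball and write $y_i=f(s_i)$, so that

$$\omega(s)=\lim_{\varepsilon\downarrow0}\Pr\{\varepsilon V\in\operatorname{conv}(y_0,\dots,y_K)\}. \tag{A.2}$$

We claim that if $\det M\ne0$, then also

$$\omega(s)=\lim_{\varepsilon\downarrow0}\Pr\{-y_0+\varepsilon V\in\operatorname{pos}(y_1,\dots,y_K)\}.$$

Put $c=-M^{-1}y_0$. If some $c_j<0$, both limits are zero. If $c\ge0$, the tangent cone of the simplex at $0$ and the tangent cone of the positive hull at $-y_0$ both equal $\{Mb:b_j\ge0\text{ whenever }c_j=0\}$. This proves the claim.

By dominated convergence and Lemma 1, for every $s_0$,

$$\int\omega(s)D_0\,P(ds_1)\cdots P(ds_K)=\lim_{\varepsilon\downarrow0}E\,\Gamma(-y_0+\varepsilon V)=\gamma(P).$$

Using (A.1) and symmetry, for $B\in\mathcal B$ we obtain

$$\int K!\,\omega(s)\operatorname{vol}(s)P_s(B)\,dP^{K+1}=\sum_{i=0}^K\int\omega(s)D_i1_B(s_i)\,dP^{K+1}=(K+1)\gamma(P)P(B).$$

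Taking $B=\mathcal X$ shows that $Q_P$ has mass one, and general $B$ gives $T(Q_P)=P$. □

**PROOF OF COROLLARY 1.** The map $\nu\mapsto\nu-\sum_{j\in J}(\int f_j\,d\nu)\delta_{*_j}$ is a linear bijection from the cone generated by $C_J$ onto the cone generated by the equality model on the enlarged space. Its inverse is restriction to $\mathcal X$. Such a bijection preserves extreme rays, so $P_s(\mathcal X)>0$ and $P_s(\cdot\mid\mathcal X)$ is extreme in $C_J$. Now restrict the identity $\tilde P=T(Q_{\tilde P})$ to $\mathcal X$. □

**PROOF OF PROPOSITION 1.** Let $s,s'\in\mathcal S^\circ$ differ in exactly one point. The mean-zero probability measures on their $K+2$ points form a segment. Its endpoints are the distinct extreme measures $P_s$ and $P_{s'}$, so no $K$ of the points have the origin in their hull.

The hypothesis therefore applies to $P=(P_s+P_{s'})/2$. Every representation of this $P$ gives each endpoint mass $1/2$. Comparison with (2.2) shows that $w/\operatorname{vol}$ takes the same value at $s$ and $s'$.

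Since $\mathcal S^\circ$ is open, $w/\operatorname{vol}$ is locally constant. The parametrization $s=(-Mc,M)$, with $M$ invertible and $c\in(0,\infty)^K$, shows that $\mathcal S^\circ$ has two components, corresponding to the two orientations. A transposition exchanges them, so symmetry finishes the proof. □

**PROOF OF THEOREM 2.** Every $P_s$ satisfies (2.3), and by Tonelli's theorem so does every mixture.

For the converse, let $\nu$ be a finite measure satisfying (2.3), and let $A$ be a measurable set on which $f$ is bounded. We first show that the origin belongs to the nonempty convex set

$$Z=\Big\{\int fg\,d\nu:\ \tfrac141_A\le g\le1,\ \int|f|g\,d\nu<\infty\Big\}.$$

If it does not, proper separation in $\mathbb R^K$ gives a $u$ such that $u\cdot z\ge0$ on $Z$, with strict inequality somewhere. Take $g=\frac141_A+\frac341\{u\cdot f<0,\ |f|\le n\}$ and let $n\to\infty$. Then

$$3\int(u\cdot f)^-\,d\nu\le\int_Au\cdot f\,d\nu\le\int(u\cdot f)^+\,d\nu .$$

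The middle term is finite, so the common value in (2.3) is finite, and the display forces it to be zero. Hence $u\cdot z=0$ throughout $Z$, a contradiction.

Now let $\nu_0=P$. Given $\nu_{n-1}$ satisfying (2.3), apply the above with $A=\{|f|\le n\}$ to obtain $g_n$ with $\int fg_n\,d\nu_{n-1}=0$. Put $\nu_n=(1-g_n)\nu_{n-1}$. This subtracts the same finite number from both sides of (2.3), so the induction continues.

The density $\prod_{k\le n}(1-g_k)$ of $\nu_n$ tends to zero pointwise, so $P=\sum_ng_n\nu_{n-1}$. Thus $P=\sum a_nR_n$ for probability weights $a_n$ and measures $R_n\in C$. By Theorem 1, $P=T(\sum a_nQ_{R_n})$. □

**PROOF OF THEOREM 3.**

*Step 1: Choice of coordinates.* We use the normalization of Lewis (1978). Since $P$ is nondegenerate, the set of matrices $A$ with $\int|Af|\,dP\le K$ is compact. Choose one maximizing $\det A$, and put $Y=Af(X)$ and $Y'=Af(X')$. Then $\det A>0$ and $E|Y|=K$. By homogeneity, $B=I$ maximizes $\log\det B-K\log E|BY|$. Differentiating at $B=I$ gives

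$$E[YY^{\mathsf T}/|Y|]=I.$$

Replace $f$ by $Af$. This leaves $P_s$ and $\|f(X)-f(X')\|_P$ unchanged, and multiplies both $\operatorname{vol}$ and $\gamma$ by $\det A$. We keep the original function $\omega$, which is now given by (A.2) with $V$ uniform on an ellipsoid. Formula (2.2) then defines the same measures as before.

In the new coordinates, $\gamma(P)\ge1/b_K$ by (2.1). The Cauchy–Schwarz inequality gives $E|u\cdot Y|\le\sqrt K|u|$, and hence $|w|\le\sqrt K\|w\|_P$. It therefore suffices to prove

$$\Delta(Q_P,Q_{P'})\le6b_K(K+2)^K\eta,\qquad\eta=E[d(X,X')+|Y-Y'|]. \tag{A.3}$$

Since $\Delta\le2$ and $b_K\ge2^K/K!$, we may assume $\eta\le1$. Then $E|Y|$ and $E|Y'|$ are at most $m=K+1$.

*Step 2: Removing the normalizing constant.* Fix $\varphi$ as in the definition of $\Delta$. For a finite positive measure $\mu$ of mass $|\mu|$, put $H(\mu)=|\mu|\varphi(\mu/|\mu|)$, with $H(0)=0$. Then $|H(\mu)|\le|\mu|$. For nonzero $\mu$ and $\nu$,

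$$|H(\mu)-H(\nu)|\le\big||\mu|-|\nu|\big|+\Big\|\frac{|\nu|}{|\mu|}\mu-\nu\Big\|\le3\|\mu-\nu\|, \tag{A.4}$$

and the final bound also holds if either measure is zero. By (A.1),

$$I_\varphi(P):=\int\omega(s)\,H\Big(\sum_iD_i\delta_{s_i}\Big)\,dP^{K+1}=(K+1)\gamma(P)\int\varphi(P_s)\,dQ_P .$$

The same identity holds for $P'$, both sides being zero if $P'$ is degenerate. We will show that

$$|I_\varphi(P)-I_\varphi(P')|\le3(K+1)(1+m)^K\eta. \tag{A.5}$$

Applying this to $\varphi$ and to the constant function one gives

$$\gamma(P)\Big|\int\varphi(P_s)\,d(Q_P-Q_{P'})\Big|\le\frac{|I_\varphi(P)-I_\varphi(P')|}{K+1}+|\gamma(P)-\gamma(P')|\le6(K+2)^K\eta,$$

which implies (A.3).

*Step 3: Reduction to one vertex.* Consider points $z_i=(x_i,y_i)\in\mathcal X\times\mathbb R^K$, with no relation imposed between $x_i$ and $y_i$. Define the symmetric function

$$h(z_0,\dots,z_K)=1\{0\in\operatorname{int}\operatorname{conv}(y_0,\dots,y_K)\}\,H\Big(\sum_iD_i\delta_{x_i}\Big).$$

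Let $h_v$ be obtained by replacing every $y_i$ by $y_i-v$. For $|v|\le1$ we have $|h_v|\le\sum_i\prod_{l\ne i}(1+|y_l|)$. By (A.2) and dominated convergence,

$$I_\varphi(P)=\lim_{\varepsilon\downarrow0}E\,h_{\varepsilon V}(Z_0,\dots,Z_K), \tag{A.6}$$

where the $Z_i$ are independent copies of $Z=(X,Y)$, independent of $V$. The same holds for $P'$ with $Z'=(X',Y')$.

We exchange the $K+1$ arguments one at a time. Let $Z_1,\dots,Z_K$ be independent of each other and of $(Z,Z')$, each having the law of either $Z$ or $Z'$. We claim that for almost every $v$ with $|v|\le1$,

$$|E\,h_v(Z',Z_1,\dots,Z_K)-E\,h_v(Z,Z_1,\dots,Z_K)|\le3(1+m+|v|)^K\eta+a_K|v|, \tag{A.7}$$

where $a_K$ depends only on $K$. Since $V$ is bounded and has a density, (A.6) and (A.7) imply (A.5).

Write $(x,y)$, $(x',y')$ and $(x_l,y_l)$ for the values of $Z$, $Z'$ and $Z_l$ after $v$ has been subtracted from their second components. Each $y_l$ has mean $-v$, and $E|y_l|\le m+|v|$. The affine hull of $K$ points is Lebesgue null. By Fubini's theorem, for almost every $v$ the following therefore holds almost surely:

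(G) The origin is not in the affine hull of any $K$ of the points $y,y',y_1,\dots,y_K$.

Fix such a $v$. By (A.4), replacing $x$ by $x'$ changes $h$ by at most $3|\det M|\,d(x,x')$. The expectation of this is at most

$$3(m+|v|)^KE\,d(X,X'). \tag{A.8}$$

It remains to move $y$ to $y'$. Put $y(t)=(1-t)y+ty'$, and let $h(t)$ be the value of $h$ with first argument $(x',y(t))$.

*Step 4: The jumps.* For each $j$, let $B_j$ be the event that $N_j\cdot(y'-y)\ne0$ and that the solution of

$$y(\tau)+\sum_{l\ne j}\beta_ly_l=0,$$

which is then unique, has $0<\tau<1$ and all $\beta_l>0$. Define the vector

$$G_j=-1_{B_j}\operatorname{sign}\{N_j\cdot(y'-y)\}\;H\Big(\delta_{x'}+\sum_{l\ne j}\beta_l\delta_{x_l}\Big)\,N_j .$$

It does not depend on $(x_j,y_j)$. We show that, under (G),

$$\Big|h(1)-h(0)-\sum_{j=1}^KG_j\cdot y_j\Big|\le3|y'-y|\sum_{j=1}^K|N_j|. \tag{A.9}$$

Suppose first that $\det M=0$. By (G), the coefficients of a linear dependence among $y_1,\dots,y_K$ sum to zero. These points are thus affinely dependent, and $h(t)\equiv0$. Each $G_j\cdot y_j$ is a multiple of $\det M$, so (A.9) holds.

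Now suppose $\det M\ne0$, and let $c(t)=-M^{-1}y(t)$. The coordinate $c_j$ is affine in $t$, with slope $-N_j\cdot(y'-y)/\det M$. The origin is interior to the simplex exactly for $t$ in the interval

$$U=\{t\in[0,1]:c_j(t)>0\text{ for all }j\}.$$

Off $U$ we have $h(t)=0$. On $U$ we have $h(t)=H(\mu_t)$, where

$$\mu_t=|\det M|\Big(\delta_{x'}+\sum_jc_j(t)\delta_{x_j}\Big).$$

On $B_j$, the coordinate $c_j$ changes sign at $\tau$ while the others are positive, so $U$ is nonempty and $\tau$ is one of its endpoints. In particular, the left side of (A.9) is zero if $U$ is empty.

Otherwise let $t_1<t_2$ be the endpoints of $U$. At an endpoint $c\ge0$, and at most one coordinate vanishes. Indeed, two vanishing coordinates would put the origin in the hull of $y$, $y'$ and $K-2$ other points, contrary to (G). In the same way, no coordinate vanishes at an endpoint equal to $0$ or $1$. Hence

$$h(1)-h(0)=\{H(\mu_{t_2})-H(\mu_{t_1})\}+1\{t_1>0\}H(\mu_{t_1})-1\{t_2<1\}H(\mu_{t_2}).$$

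At an endpoint $\tau\in(0,1)$, exactly one coordinate $c_j$ vanishes. Its slope is nonzero because $c_j>0$ on $U$, so $B_j$ occurs. Such endpoints therefore correspond one-to-one with the events $B_j$ which occur. The sign attached to $H(\mu_\tau)$ in the last two terms is the sign of the slope of $c_j$. By homogeneity of $H$, the signed term equals

$$-\operatorname{sign}\{N_j\cdot(y'-y)\}\,(\det M)\,H\Big(\delta_{x'}+\sum_{l\ne j}\beta_l\delta_{x_l}\Big)=G_j\cdot y_j .$$

Finally, $\|\mu_{t_2}-\mu_{t_1}\|\le\sum_j|N_j\cdot(y'-y)|$. Together with (A.4), this proves (A.9).

*Step 5: Cancellation.* On $B_j$, the vector $-\beta_iN_j$ is the cofactor vector obtained from $N_j$ by replacing $y_i$ with $y(\tau)$. Since $|H(\mu)|\le|\mu|$, it follows that

$$|G_j|\le\prod_{l\ne j}|y_l|+(|y|+|y'|)\sum_{i\ne j}\prod_{l\ne i,j}|y_l|.$$

By independence, $E|G_j|$ is bounded by a constant depending only on $K$. As $G_j$ is independent of $y_j$,

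$$E[G_j\cdot y_j]=-v\cdot E\,G_j .$$

The jumps therefore contribute at most $a_K|v|$. The right side of (A.9) has expectation at most $3K(m+|v|)^{K-1}E|Y-Y'|$. Adding (A.8), and using $r^K+Kr^{K-1}\le(1+r)^K$ for $r\ge0$, gives (A.7). □

**PROOF OF PROPOSITION 2.** In the plane of the first two coordinates, let

$$R=\tfrac13\big(\delta_{(1,1)}+\delta_{(-1,-1)}\big)+\tfrac16\big(\delta_{(2,-1)}+\delta_{(-2,1)}\big),$$

$$R'=\big(\tfrac13\delta_{(1,1)}+\tfrac16\delta_{(-2,-2)}\big)+\big(\tfrac13\delta_{(-1,1)}+\tfrac16\delta_{(2,-2)}\big).$$

With $e_j$ the unit vectors, put $P_1=\{R+\sum_{j\ge3}(\delta_{e_j}+\delta_{-e_j})/2\}/(K-1)$, and define $P_1'$ from $R'$ in the same way. For $0<\varepsilon\le1$, let $P_\varepsilon$ and $P'_\varepsilon$ be their images when the second coordinate is multiplied by $\varepsilon$. Since $R$ and $R'$ have the same first marginal, $0<W_1(P_\varepsilon,P_\varepsilon')\le3\varepsilon$. Also $\varepsilon\kappa(P_1)\le\kappa(P_\varepsilon)\le\varepsilon$.

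Each measure is supported on $K$ linearly independent lines, with two atoms on each. The only extreme points on such a support are the $K$ two-point measures, so the law of $P_s$ is the same for all representations. As $\varepsilon\to0$, the two planar components of $P_\varepsilon$ converge to the mean-zero measures on $\{\pm e_1\}$ and $\{\pm2e_1\}$. Those of $P'_\varepsilon$ converge to the mean-zero measures on $\{e_1,-2e_1\}$ and $\{-e_1,2e_1\}$. Thus $\Delta(Q,Q')$ has a positive limit, while $W_1(P_\varepsilon,P'_\varepsilon)/\kappa(P_\varepsilon)\le3/\kappa(P_1)$. □

**PROOF OF THEOREM 4.** (i) The nondegenerate case follows from (2.4). Let $P$ be extreme, let $P_n\to P$ in $(C,W_1)$, and let $\Lambda_n$ be the law of $P_s$ under $Q_{P_n}$. The barycenters $P_n$ are tight, so the $\Lambda_n$ are tight by Markov's inequality and Prokhorov's theorem. Any subsequential limit $\Lambda$ has barycenter $P$. Hence $\Lambda$-almost every $R$ is concentrated on the finite support of $P$.

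Choose $N>0$ so that this support lies in the ball of radius $N$, and put $g(x)=x\min(1,N/|x|)$. Since every $P_s$ has mean zero,

$$\int\Big|\int g\,dR\Big|\,d\Lambda_n(R)\le\int(|x|-N)^+\,dP_n\to0 .$$

The integrand on the left is bounded and weakly continuous in $R$. So $\Lambda$-almost every $R$ has mean zero, and equals $P$ by affine independence. Therefore $\Lambda_n\to\delta_P$, which is the law of $P_s$ under $Q_P$.

(ii) Let $P$ be degenerate, and suppose a right inverse $\sigma$ is continuous at $P$. Choose a unit vector $e$ with $e\cdot x=0$ $P$-almost surely, and let $\pi$ be the orthogonal projection onto $e^\perp$. For bounded continuous $g$ with $\int g\,dP=0$, let $P_\varepsilon$ be the law of $X+\varepsilon g(X)e$, where $X\sim P$. Then $P_\varepsilon\in C$, and $P_\varepsilon\to P$ in $W_1$.

The identity $e\cdot x=\varepsilon g(\pi x)$ holds $P_\varepsilon$-almost surely. It therefore holds $P_s$-almost surely for $\sigma(P_\varepsilon)$-almost every $s$. Since $P_s$ has mean zero, $\int g\circ\pi\,dP_s=0$ for these $s$. This condition defines a weakly closed set of measures, so it also holds $\sigma(P)$-almost surely.

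Under $\sigma(P)$, almost every $P_s$ is concentrated on $e^\perp$, and so $\int g\,dP_s=0$. Let $g$ range over a countable measure-determining class, centered under $P$. We conclude that $P_s=P$ almost surely, so $P$ is extreme.

For the last assertion, the only degenerate measure when $K=1$ is $\delta_0$, which is extreme. For $K\ge2$, the uniform measure on $\{-e_1,0,e_1\}$ is degenerate and not extreme. □

**PROOF OF COROLLARY 2.** For i.i.d. mean-zero vectors with finite nonsingular covariance, Owen (1990) shows that, with probability tending to one, $\hat P_n$ has weights $p_i=1/\{n(1+\xi\cdot X_i)\}$, where $|\xi|=O_p(n^{-1/2})$ and $\max_i|\xi\cdot X_i|=o_p(1)$. Hence, with probability tending to one,

$$W_1(\hat P_n,P_n)\le\sum_i|p_i-1/n|\,|X_i|\le\frac{2|\xi|}n\sum_i|X_i|^2=O_p(n^{-1/2}).$$

Now apply (2.4) and the triangle inequality. □

**PROOF OF PROPOSITION 3.** (i) Consider the probability measures whose density with respect to $P_0$ lies in $[1/2,3/2]$. Their means form a convex set which is symmetric about zero. This set is not orthogonal to any $u\ne0$, as is seen from the density $1+\frac12(1\{u\cdot x>0\}-P_0(u\cdot x>0))$. It therefore contains a closed ball of some radius $c>0$ about zero.

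Let $R$ be an extreme point with atoms in the support of $P_0$. For $0<t<1$, form $R_t$ by replacing each atom with $P_0$ conditioned on the ball of radius $ct$ about it. The mean of $R_t$ has norm at most $ct$. So we can choose $R_t'$, with density in $[1/2,3/2]$, such that $P_t=(1-t)R_t+tR_t'$ has mean zero.

The measure $P_t$ is equivalent to $P_0$, and hence nondegenerate. By (2.2), $Q_{P_t}$ is absolutely continuous with respect to $Q_{P_0}$. Also $P_t\to R$ in $W_1$ as $t\downarrow0$. By Theorem 4(i), the event that $P_s$ lies in a given weak neighborhood of $R$ has positive probability under $Q_{P_t}$ for small $t$. It then has positive probability under $Q_{P_0}$.

(ii) Since $E\,Q=Q_{P_0}$, we have $E\,T(Q)=P_0$. In particular $T(Q)$ has a finite first moment almost surely, and then (2.3) gives $T(Q)\in C$.

The law of $P_s$ under $Q$ is itself a Dirichlet process. If $P_0$ has full support, then by (i) the support of its base measure contains every extreme point. The weak support of a Dirichlet process on a Polish space consists of all probability measures concentrated on the support of its base measure [Ghosal and van der Vaart (2017), Chapter 4]. Every member of $C$ is the barycenter of such a measure, and barycenters are weakly continuous. This proves the last assertion. □
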